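# Laplacian Eigenvalues of Hierarchical Community Networks Modulo One: Spectral Lines and a Melting Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ultrametric graphon with values in $\{0,1\}$ generates graphs whose Laplacian eigenvalues are integers. We ask whether this integrality survives when the edges between communities are random. The spectrum of a sample with $N$ vertices forms bands of width of order $\sqrt N$, and we determine the limiting distribution modulo one of every band. If a band belongs to a single community and that community is a clique, almost all its eigenvalues approach an explicit translate of $\mathbb Z$. They form semicircular lines of width of order $N^{-1/4}$, one for each value of the degree. In every other case the eigenvalues are equidistributed modulo one. We also locate the transition. The lines merge when the expected degree of the clique comes within order $N^{3/4}$ of that of another community. In this window their shape is the spectral law of free unitary Brownian motion, and the gaps close at an explicit threshold.

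## 1 Introduction

Networks built from nested communities are among the few whose Laplacians can be diagonalized by hand. Morán Ledezma [1] models them by *ultrametric graphons*, in which the probability of an edge depends only on the smallest community containing both endpoints. Each deepest community gives the expected Laplacian one eigenvalue, with multiplicity proportional to the number $N$ of vertices. The eigenvalues of a sampled network stay within $N^{1/2+\gamma}$ of the expected ones.

The eigenvalue formulas also have an arithmetic side. If the graphon takes only the values $0$ and $1$, the sampled graph is a cograph and all its Laplacian eigenvalues are integers [2]. This suggests a question.

> *Does any of this integrality survive when the edges between communities are random? How are the Laplacian eigenvalues of a hierarchical network distributed modulo one?*

The random edges form a perturbation of norm at least of order $\sqrt N$, so one might expect nothing to survive at unit scale. The answer turns instead on Hypothesis 1 of [1], which makes the deepest communities cliques. It is used there to treat the zero-sum vectors on such a community as one eigenspace of the sampled Laplacian. That description holds only to leading order, and we determine how the eigenspace splits.

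### 1.1 Laplacians of dense random graphs

For samples from a graphon, the general bound on the displacement of Laplacian eigenvalues is $O(\sqrt{N\log N})$ [3]. Work on hierarchical block models concentrates on the few eigenvectors that separate communities [4]. The shape of the spectrum at scale $\sqrt N$ is known for Wigner-type Laplacians [5, 6], and their extreme eigenvalues are studied in [7].

The closest result at unit scale is the local law of Huang and Landon [8] for Erdős–Rényi Laplacians. It gives a smooth density on all mesoscopic scales, and hence equidistribution modulo one. It assumes equal edge variances, which excludes the phenomenon found here. In Section 7 we borrow their idea of expanding the resolvent in the change that one vertex makes to the other degrees.

### 1.2 Diagonal disorder and free probability

Hata and Nakao [9] used numerics and formal perturbation theory to argue that Laplacian eigenvectors of random networks concentrate on vertices of similar degree. For cliques we prove concentration on vertices of exactly the same degree.

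Our reduction leads to a diagonal matrix plus a weak mean-field perturbation, as in the Rosenzweig–Porter model [10], but with an integer diagonal. The semicircle law for thin Gram matrices goes back to Bai and Yin [11]. The law of free unitary Brownian motion was described by Biane [12], and the closing of its gap is the Durhuus–Olesen transition [13]. We compare random matrices with free operators using the theorems of [14, 15].

## 2 Main results and organization

Let the deepest communities have relative sizes $\mu_a$ and connection probabilities $p_{ab}$, and let $\nu_a=\sum_b\mu_bp_{ab}$ be their normalized expected degrees. Section 3 shows that the spectrum forms bands around the points $N\nu_a$. Section 4 reduces the band of a clique to a simpler random matrix, eigenvalue by eigenvalue.

Our first result, Theorem 5.1, concerns a clique whose value $\nu_a$ is shared by no other community. Its band splits into *lines* at the points of $\mathbb Z+\theta$, where
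$$\theta=\sum_{b\ne a}\frac{\mu_b\,p_{ab}(1-p_{ab})}{\nu_a-\nu_b}.$$
Up to a bounded error, the line at $m+\theta$ has as many eigenvalues as the clique has vertices of degree $m-1$. Its spectral projector is close to the coordinate projector onto those vertices, and its shape is a semicircle.

Our second result, Theorem 6.2, describes how the lines merge, or *melt*, as two expected degrees approach each other. This happens when $|\nu_a-\nu_b|\asymp N^{-1/4}$, long before the bands overlap. We find the line shape throughout this window. The first gaps close when an explicit coupling constant reaches $\sqrt{2/\pi^3}$.

Finally, Theorem 7.2 answers the question for a fixed graphon. Modulo one, a band converges to the point mass at $\theta$ in the situation above, and to the uniform distribution otherwise. We do not treat sequences of graphons with $0<|\nu_a-\nu_b|\ll N^{-1/4}$.

## 3 Ultrametric graphons and their spectral bands

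An ultrametric graphon is given by nested partitions of $[0,1]$, a height $h$ for each interval, and a kernel $w$. Let $J_1,\dots,J_K$ be the intervals of the finest partition, with lengths $\mu_a$. On $J_a\times J_b$ the graphon equals $p_{ab}=w(h(J_a\wedge J_b))$, where $\wedge$ denotes the least common ancestor.

As in [1], we place exactly $N\mu_a$ vertices in $J_a$, identify $J_a$ with this vertex set, and draw the edges independently. Throughout, $K\ge2$ and $c_0>0$ are fixed, and
$$\mu_a\ge c_0,\qquad 0<p_{aa}\le1,\qquad c_0\le p_{ab}\le1-c_0\quad(a\ne b).$$
The proofs use only this block structure. We write $L$ for the degree matrix minus the adjacency matrix $A$, which is the opposite sign to [1]. Put
$$s_{ab}=p_{ab}(1-p_{ab}),\qquad \nu_a=\sum_b\mu_bp_{ab},\qquad \sigma_a^2=\sum_b\mu_bs_{ab}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-q})$ for every $q$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le N^\varepsilon V$ w.o.p. for every $\varepsilon>0$. Such bounds are uniform in all indices. We use the standard concentration inequalities in [16]. In particular, the Hanson–Wright inequality gives $x^\top Qx-\mathbb E\,x^\top Qx\prec\|Q\|_F$ when $x$ has independent, centered, bounded entries. The coordinate projector onto a set $S$ is $P_S$.

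Let $a(i)$ be the community of vertex $i$. Set
$$D_i=\deg(i)+p_{a(i)a(i)},\qquad X=A-\mathbb EA,\qquad H=\operatorname{diag}(D_i)-X.$$
Then $\mathbb ED_i=N\nu_{a(i)}$, and $H-L=(p_{a(i)a(j)})_{i,j}$ has rank at most $K$. By interlacing,
$$\text{the numbers of eigenvalues of $L$ and $H$ in any interval differ by at most $K$.}\tag{1}$$
Moreover, w.o.p.,
$$\|X\|\le C\sqrt N,\qquad \|H-\operatorname{diag}(N\nu_{a(i)})\|\le\tfrac12\sqrt N\log N.\tag{2}$$
The spectrum of $H$ therefore lies in the *bands*
$$\mathcal B_\nu=\big[N\nu-\sqrt N\log N,\ N\nu+\sqrt N\log N\big],\qquad \nu\in\{\nu_1,\dots,\nu_K\}.$$

Let $\varphi$ be the standard normal density, and define
$$F_a(\xi)=\mu_a\int\frac{\varphi(y)\,dy}{\sigma_ay-\xi},\qquad \mathcal H(x)=\int_0^\infty\frac{\varphi(x+y)-\varphi(x-y)}{y}\,dy.$$
The function $\mathcal H$ is bounded. The function $F_a$ extends to a bounded Lipschitz function on the closed upper half-plane, with strictly positive imaginary part.

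Fix a community $J=J_a$ and drop the index $a$ from $\mu,\nu,\sigma$. For $m\in\mathbb Z+p_{aa}$ put
$$S_m=\{i\in J:D_i=m\},\qquad n_m=|S_m|,\qquad x_m=\frac{m-N\nu}{\sigma\sqrt N}.$$

**Lemma 3.1.**

(a) $n_m=\mu\sigma^{-1}\sqrt N\varphi(x_m)+O_\prec(N^{1/4})$.

(b) Simultaneously for all $\omega$ with $\operatorname{Im}\omega\ge1$, we have $\sum_{i\in J}|D_i-\omega|^{-1}\le C\sqrt N\log N$ w.o.p., and
$$\frac1{\sqrt N}\sum_{i\in J}\frac1{D_i-\omega}=F_a\Big(\frac{\omega-N\nu}{\sqrt N}\Big)+O_\prec\Big(N^{-1/4}+\frac1{\operatorname{Im}\omega}\Big).$$

(c) If $p_{aa}=1$, then uniformly for integers $m\in\mathcal B_\nu$ and $\xi$ in a compact subset of $\mathbb C\setminus\mathbb Z$,
$$\frac{\sigma}{\mu\sqrt N}\sum_{i\in J}\frac1{D_i-m-\xi}=-\pi\varphi(x_m)\cot\pi\xi+\mathcal H(x_m)+O_\prec(N^{-1/4}).$$

*Proof.* (a) The point probabilities of a sum of independent Bernoulli variables with variance $V$ differ from the matching Gaussian density by $O(1/V)$ [17]. This gives $\mathbb En_m$ up to $O(1)$.

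Given the edges inside $J$, the events $D_i=m$ are independent and have probability $O(N^{-1/2})$. By Bernstein's inequality, $n_m$ is within $O_\prec(N^{1/4})$ of its conditional mean. By the same local limit theorem, changing one inner edge changes that mean by $O(1/N)$. McDiarmid's inequality puts it within $O_\prec(1)$ of $\mathbb En_m$.

(b) The first bound follows from $\max n_m\le C\sqrt N$. Since $\sum_{0\le m\le N}|m-\omega|^{-1}\le C\log N$, we may replace $n_m$ by its Gaussian approximation. The resulting sum differs from the integral by at most the total variation of the summand, which is $O(1/\operatorname{Im}\omega)$.

(c) The same replacement gives $\sum_{k\in\mathbb Z}\varphi(x_{m+k})/(k-\xi)$. For $k\ne0$ write
$$\frac1{k-\xi}=\frac1k+\frac{\xi}{k(k-\xi)}.$$
The terms $1/k$ give a Riemann sum for $\mathcal H(x_m)$ with mesh $O(N^{-1/2})$, and the integrand has uniformly bounded variation. In the other terms, replacing $\varphi(x_{m+k})$ by $\varphi(x_m)$ costs $O(N^{-1/2}\log N)$. Finally, $-1/\xi+\sum_{k\ne0}\xi/(k(k-\xi))=-\pi\cot\pi\xi$. ∎

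## 4 The effective matrix of a clique

In Sections 4–6 we assume
$$p_{aa}=1,\qquad \delta:=\min_{b\ne a}|\nu_a-\nu_b|\ge c_0N^{-1/4}.\tag{3}$$
The graphon may depend on $N$ unless we call it fixed. Define
$$\Theta(\lambda)=\sum_{b\ne a}\frac{N\mu_bs_{ab}}{\lambda-N\nu_b},\qquad \tau^2=\sum_{b\ne a}\frac{\mu_bs_{ab}^2}{(\nu-\nu_b)^2},\qquad v=\frac{\tau^2}N,\qquad g=\frac{\mu\tau^2}{\sigma\sqrt N}.$$
Thus $\theta=\Theta(N\nu)$. We call $g$ the *coupling constant*. Writing $\Delta=N\delta$, we have $\tau\asymp1/\delta$, and hence
$$g\le C,\qquad \Delta^{-1}\asymp\sqrt g\,N^{-3/4},\qquad v\asymp gN^{-1/2}.\tag{4}$$

### 4.1 A weighted Weyl inequality

The perturbation we will meet is not small in operator norm. It is small when restricted to vertices of nearly equal degree, and we use a norm that reflects this. Let $\mathsf D=\operatorname{diag}(D_i)_{i\in J}$. For $\ell\ge1$ and $E\in\mathbb R$ put
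$$T_E=|\mathsf D-E-\mathrm i\ell|^{-1/2},\qquad \|B\|_{(\ell)}=\sup_E\|T_EBT_E\|.$$
We write $\lambda_j(\cdot)$ for eigenvalues in increasing order.

**Lemma 4.1.** Let $B,B'$ be symmetric with $\|B\|_{(\ell)},\|B'\|_{(\ell)}\le\frac12$.

(a) If $(\mathsf D+B)u=\lambda u$, then $\|T_\lambda^{-1}u\|\le2\sqrt\ell\,\|u\|$.

(b) $|\lambda_j(\mathsf D+B)-\lambda_j(\mathsf D+B')|\le4\ell\|B-B'\|_{(\ell)}$ for all $j$.

(c) Suppose that $|z-E|\le\ell$ and that $z$ has distance at least $\alpha\in(0,\ell]$ from the spectrum of $\mathsf D+B$. Then
$$\|T_E^{-1}(\mathsf D+B-z)^{-1}T_E^{-1}\|\le26\ell/\alpha.$$
This part needs only $\|T_EBT_E\|\le\frac12$ for the given $E$. It also holds when the entries of $B$ are bounded operators.

*Proof.* Put $T=T_E$, $z_0=E+\mathrm i\ell$ and $G(z)=(\mathsf D+B-z)^{-1}$. The matrix $T(\mathsf D-z_0)T$ is unitary, so $\|T^{-1}G(z_0)T^{-1}\|\le2$. Since $\|T\|\le\ell^{-1/2}$, both $T^{-1}G(z_0)$ and $G(z_0)T^{-1}$ have norm at most $2\ell^{-1/2}$.

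For (a), take $E=\lambda$ and use $u=-\mathrm i\ell G(z_0)u$. For (b), interpolate linearly between $B$ and $B'$. The $j$th eigenvalue is piecewise analytic, with derivative $u^\top(B'-B)u$ for a unit eigenvector $u$, and (a) bounds this derivative. Part (c) follows from $|z-z_0|\le2\ell$ and
$$G(z)=G(z_0)+G(z_0)\big[(z-z_0)+(z-z_0)^2G(z)\big]G(z_0).\qquad∎$$

To estimate the weighted norm we use a norm on submatrices,
$$[B]=\max_{r\ge1}\ \max_{|S|,|S'|\le r}r^{-1/2}\|P_SBP_{S'}\|.$$

**Lemma 4.2.** W.o.p., for all $\ell\ge1$, all $E$ and all matrices $B$, we have $\operatorname{Tr}T_E^2\le C\sqrt N\log N$ and
$$\|B\|_{(\ell)}\le C\log^2N\cdot\min\Big\{\frac{\|B\|}{\ell},\ \sqrt N\max_{i,j}|B_{ij}|,\ \frac{N^{1/4}}{\sqrt\ell}[B]\Big\}.$$

*Proof.* The trace bound is Lemma 3.1(b). The first estimate follows from $\|T_E\|^2\le1/\ell$, and the second from the Frobenius norm.

For the third, divide $J$ into shells $2^j\ell\le|D_i-E-\mathrm i\ell|<2^{j+1}\ell$. Only $O(\log N)$ shells are nonempty, and shell $j$ has at most $C\sqrt N2^j\ell$ vertices. A block of $T_EBT_E$ between shells $j\le j'$ has norm at most
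$$(2^{j+j'}\ell^2)^{-1/2}(C\sqrt N2^{j'}\ell)^{1/2}[B]\le CN^{1/4}\ell^{-1/2}[B].$$
Sum over the blocks. ∎

Let $\operatorname{off}(B)$ be $B$ with its diagonal removed. The next lemma combines the usual net and decoupling arguments [16]. All matrices in it have at most $N$ rows and columns.

**Lemma 4.3.**

(a) If $Z$ has independent centered entries bounded by $1$, and $F$ is independent of $Z$, then $[ZF]\prec\|F\|$.

(b) Let $B$ be a random matrix indexed by $J$, with entries bounded by a power of $N$. If $[P_QBP_{J\setminus Q}]\prec\beta$ uniformly over deterministic $Q\subset J$, where $\beta\ge1$, then $[\operatorname{off}(B)]\prec\beta$.

*Proof.* (a) For unit vectors $u,u'$, Hoeffding's inequality gives
$$\mathbb P\big(|u^\top ZFu'|>\|F\|\sqrt r\log N\big)\le2e^{-r\log^2N/2}.$$
Take a union bound over $r$ and over $\frac14$-nets of the unit vectors with at most $r$ nonzero coordinates. There are at most $(9N)^{2r}$ pairs of net points.

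(b) The matrix $\operatorname{off}(B)$ is four times the average of $P_QBP_{J\setminus Q}$ over all $Q$. For each fixed $q$, the $L^q$ norm of $[P_QBP_{J\setminus Q}]$ is at most $N^\varepsilon\beta$ for large $N$. Apply Minkowski's and Markov's inequalities. ∎

### 4.2 Eliminating the other communities

Since $J$ is a clique, $X$ vanishes on $J\times J$. Thus
$$H=\begin{pmatrix}\mathsf D&-Y\\-Y^\top&H'\end{pmatrix},$$
where $Y$ has independent centered entries. By (2) and (3), w.o.p. $H$ has exactly $|J|$ eigenvalues $\lambda_1\le\dots\le\lambda_{|J|}$ in $\mathcal B_\nu$, while $H'$ has none. The two matrices have equally many eigenvalues below $\mathcal B_\nu$. Write $P_b=P_{J_b}$, and for $\lambda\in\mathcal B_\nu$ set
$$B_\lambda=Y(\lambda-H')^{-1}Y^\top-\Theta(\lambda)I,\qquad \Lambda_\lambda=\sum_{b\ne a}\frac{P_b}{\lambda-N\nu_b},\qquad \Lambda=\Lambda_{N\nu}.$$

**Proposition 4.4.** On an enlarged probability space there are a copy $\tilde Y$ of $Y$ and independent uniform signs $\epsilon_i$, with $\tilde Y$, $(\epsilon_i)$ and $\mathsf D$ mutually independent, such that
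$$B=\operatorname{off}(\tilde Y\Lambda\tilde Y^\top)+\sqrt v\,\operatorname{diag}(\epsilon_i),\qquad M=\mathsf D+B$$
satisfy, for $\ell\ge1$,
$$\|B\|_{(\ell)}\prec\sqrt{g/\ell},\qquad \sup_{\lambda\in\mathcal B_\nu}\|B_\lambda-B\|_{(\ell)}\prec\sqrt g\,N^{-1/4},\tag{5}$$
$$\max_j|\lambda_j-\Theta(\lambda_j)-\lambda_j(M)|\prec\sqrt g\,N^{-1/4}.\tag{6}$$

*Proof. Step 1: expansion.* Let $\Xi=H'-\sum_{b\ne a}N\nu_bP_b$, so that $\|\Xi\|\prec\sqrt N$. We claim that
$$[YP_bY^\top-N\mu_bs_{ab}I]\prec\sqrt N,\qquad [YP_b\Xi P_{b'}Y^\top]\prec N.\tag{7}$$
For the first matrix, apply Hoeffding's inequality to the diagonal and Lemma 4.3 to the rest, using $\|Y\|\prec\sqrt N$.

For the second, let $y_i$ be the rows of $Y$ and put $\Xi_Q=\sum_{i\in Q}\operatorname{diag}(y_i)$. Then $\|\Xi_Q\|\prec\sqrt N$. The matrix $\Xi-\Xi_Q$ depends only on edges with no endpoint in $Q$, while $\Xi_Q$ depends only on the rows in $Q$. Apply Lemma 4.3(a) with $Z=P_QY$ to the first part, and with $Z=P_{J\setminus Q}Y$ to the transpose of the second. In both cases $\|F\|\prec N$, so Lemma 4.3(b) bounds the off-diagonal part.

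In the $i$th diagonal entry, $\Xi_{\{i\}}$ contributes at most $N$. The rest is a quadratic form in $y_i$ with an independent matrix of Frobenius norm $O_\prec(N)$. Its conditional mean is a sum of at most $N^2$ independent centered bounded terms. The entry is therefore $O_\prec(N)$, which proves (7).

Uniformly in $\lambda\in\mathcal B_\nu$ and in operator norm,
$$(\lambda-H')^{-1}=\Lambda_\lambda+\Lambda_\lambda\Xi\Lambda_\lambda+O_\prec(N\Delta^{-3}),\qquad \|\Lambda_\lambda-\Lambda\|\prec\sqrt N\Delta^{-2}.$$
By (7), Lemma 4.2 and (4),
$$\|B_\lambda-(Y\Lambda Y^\top-\theta I)\|_{(\ell)}\prec N^2\Delta^{-3}+N^{5/4}\Delta^{-2}\prec\sqrt g\,N^{-1/4}.$$
The diagonal entries of $Y\Lambda Y^\top-\theta I$ and the numbers $\sqrt v\,\epsilon_i$ are all $O_\prec(\sqrt N/\Delta)=O_\prec(\sqrt g\,N^{-1/4})$. We may therefore exchange them within the same error.

*Step 2: independence from the degrees.* Take independent uniform variables $U_{ik}\in[0,1]$, for $i\in J$ and $k\notin J$, and independent variables $d_{ib}\sim\operatorname{Bin}(N\mu_b,p_{ab})$. Join $i$ to the $d_{ib}$ vertices $k\in J_b$ with the smallest $U_{ik}$. This generates $Y$ with the correct law, and $\mathsf D$ is a function of the $d_{ib}$. Put $\tilde Y_{ik}=\mathbf 1(U_{ik}\le p_{ab})-p_{ab}$ and $V=Y-\tilde Y$.

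Condition on the row sums of $Y$ and $\tilde Y$ over each block. The rows of $VP_b$ are then independent. Row $i$ is, up to sign, the indicator of a uniformly random subset of $J_b$ of some size $k_i\prec\sqrt N$.

Let $P_b^\circ$ project onto the zero-sum vectors supported on $J_b$. Row $i$ of $VP_b^\circ$ has squared length at most $k_i$. By symmetry, its second moment matrix has norm at most $k_i/(N\mu_b-1)$. The matrix Chernoff inequality [18] gives $\|VP_b^\circ\|\prec N^{1/4}$. Now
$$YP_bY^\top-\tilde YP_b\tilde Y^\top=YP_b^\circ V^\top+VP_b^\circ\tilde Y^\top+\mathcal E_b.$$
The entries of $\mathcal E_b$ are differences of products of two row sums, divided by $N\mu_b$, and so are $O_\prec(1)$. The pairs formed by the $i$th rows of $Y$ and $\tilde Y$ are independent over $i$. By Lemma 4.3, the off-diagonal parts of the other two terms have $[\,\cdot\,]\prec N^{1/4}$. Lemma 4.2 yields
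$$\|\operatorname{off}(Y\Lambda Y^\top-\tilde Y\Lambda\tilde Y^\top)\|_{(\ell)}\prec\sqrt N/\Delta.$$
This proves the second bound in (5). The first follows from Lemma 4.2 and the first bound in (7), applied to $\tilde Y$.

*Step 3: eigenvalues.* The Schur complement of $H'-\lambda$ in $H-\lambda$ is $\mathsf D+B_\lambda-(\lambda-\Theta(\lambda))$. By additivity of inertia, it has $\#\{j:\lambda_j<\lambda\}$ negative eigenvalues and $\#\{j:\lambda_j\le\lambda\}$ nonpositive ones. Hence
$$\lambda_j-\Theta(\lambda_j)=\lambda_j(\mathsf D+B_{\lambda_j}).$$
Apply (5) and Lemma 4.1(b) with $\ell=N^\varepsilon$, for arbitrarily small $\varepsilon$, to obtain (6). ∎

### 4.3 The free model

Let $Z=Z_0+\sum_kZ_k$ be a symmetric $d\times d$ matrix, where $Z_0$ is deterministic and the $Z_k$ are independent, symmetric and centered, with $\|Z_k\|\le R_Z$. Put $\sigma_Z^2=\|\mathbb E(Z-Z_0)^2\|$, and let $v_Z^2$ be the operator norm of the covariance matrix of the $d^2$ entries of $Z$.

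Write the Gaussian matrix with the same mean and covariance as $Z_0+\sum_i\gamma_iA_i$, with independent standard normal $\gamma_i$. The *free model* is $Z_{\rm free}=Z_0\otimes1+\sum_iA_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free standard semicircular elements for a faithful trace $\operatorname{tr}$. We use the following known results.

**Theorem 4.5** (Bandeira–Boedihardjo–van Handel [14, §2]; Brailovskaya–van Handel [15, §2]). We have $\|Z_{\rm free}-Z_0\otimes1\|\le2\sigma_Z$. With a universal constant $C$:

(a) With probability at least $1-2de^{-y}$, every eigenvalue of $Z$ is within
$$C\big(\sqrt{v_Z\sigma_Z}\,(\log d)^{3/4}+v_Z\sqrt y+R_Z^{1/3}\sigma_Z^{2/3}y^{2/3}+R_Zy\big)$$
of the spectrum of $Z_{\rm free}$.

(b) For $\operatorname{Im}z=\eta>0$,
$$\big\|\mathbb E(Z-z)^{-1}-(\mathrm{id}\otimes\operatorname{tr})(Z_{\rm free}-z)^{-1}\big\|\le C\Big(\frac{R_Z\sigma_Z^2+R_Z^3\log d}{\eta^4}+\frac{v_Z^2\sigma_Z^2}{\eta^5}\Big).$$

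Condition on $\mathsf D$. The matrix $B$ is a sum of $N$ independent centered matrices, one for each column of $\tilde Y$ and one for each sign. Its entries on and above the diagonal are uncorrelated and have variance $v$. For a positive diagonal matrix $T$, the matrix $Z=T(M-E)T$ therefore has
$$\sigma_Z^2=v\|T\|^2\operatorname{Tr}T^2,\qquad v_Z^2\le2v\|T\|^4,\qquad R_Z\le2\Delta^{-1}\operatorname{Tr}T^2+\sqrt v\,\|T\|^2.\tag{8}$$
The last expression also bounds the trace norm of each summand.

Define
$$\Phi(\omega)=\omega-v\sum_{i\in J}\frac1{D_i-\omega}.$$
For $z$ in the upper half-plane, the equation $\Phi(\omega)=z$ has exactly one solution $\omega(z)$ there [19]. The matrix $\mathsf G=(\mathrm{id}\otimes\operatorname{tr})(M_{\rm free}-z)^{-1}$ is the unique solution with positive imaginary part of $(\mathsf D-z-\mathbb E[B\mathsf GB])\mathsf G=I$ [20]. For diagonal $\mathsf G$ we have $\mathbb E[B\mathsf GB]=v(\operatorname{Tr}\mathsf G)I$, so
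$$\mathsf G=(\mathsf D-\omega(z))^{-1}.\tag{9}$$

Suppose that $\omega$ is real and $\Phi'(\omega)>0$. The local inverse of $\Phi$ preserves the upper half-plane, so it coincides there with $\omega(z)$. Thus $\mathsf G$ extends analytically near $\Phi(\omega)$, with real values on the real axis. Since the trace is faithful,
$$\omega\in\mathbb R\setminus\mathbb Z,\quad\Phi'(\omega)>0\quad\Longrightarrow\quad\Phi(\omega)\notin\operatorname{spec}M_{\rm free}.\tag{10}$$

## 5 Spectral lines and their projectors

For a fixed graphon we have $g\asymp N^{-1/2}$, and the degree classes are only weakly coupled.

**Theorem 5.1 (Spectral lines).** Fix the graphon, and let $J_a$ be a clique with $\nu_a\ne\nu_b$ for all $b\ne a$. Let $0<\varepsilon<\frac14$ and
$$I_m=\big[m+\theta-N^{-1/4+\varepsilon},\ m+\theta+N^{-1/4+\varepsilon}\big].$$

1. W.o.p., for every integer $m\in\mathcal B_\nu$, the number of eigenvalues of $L$ in $I_m$ differs from $n_m$ by at most $K$. At most $K$ eigenvalues lie between $I_m$ and $I_{m+1}$.
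2. The spectral projector $\hat E_m$ of $L$ for $I_m$ satisfies $\|\hat E_m-P_{S_m}\|_F\prec1$.
3. If $m=m(N)$ and $x_m$ stays bounded, the empirical distribution of
$$\frac{\lambda-m-\theta}{\tau\sqrt{n_m/N}},\qquad\lambda\in\operatorname{spec}L\cap I_m,$$
converges weakly in probability to the semicircle law on $[-2,2]$.

*Proof.* Take $\ell=1$. By (5), both $\|B\|_{(1)}$ and $\|B_\lambda\|_{(1)}$ are $O_\prec(N^{-1/4})$. Also $\Theta(\lambda)-\theta\prec N^{-1/2}$ on $\mathcal B_\nu$.

*Part 1.* Equation (6) and Lemma 4.1(b), with $B'=0$, give
$$\lambda_j-\theta-\lambda_j(\mathsf D)\prec N^{-1/4}.$$
So $H$ has exactly $n_m$ eigenvalues in $I_m$ and none between the lines. Apply (1).

*Part 2.* For orthogonal projectors $P,P'$,
$$\|P-P'\|_F^2=2\|(I-P')P\|_F^2+\operatorname{rank}P'-\operatorname{rank}P.\tag{11}$$
Let $E_m$ be the spectral projector of $H$ for $I_m$, and let $(u,u')$ be a unit eigenvector of $H$ with eigenvalue $\lambda\in I_m$. Then $u'=-(\lambda-H')^{-1}Y^\top u$ has norm $O_\prec(N^{-1/2})$. With $\lambda'=\lambda-\Theta(\lambda)$ we have $(\mathsf D+B_\lambda)u=\lambda'u$, so Lemma 4.1(a) gives
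$$\|T_{\lambda'}(\mathsf D-\lambda')u\|=\|T_{\lambda'}B_\lambda u\|\le2\|B_\lambda\|_{(1)}\prec N^{-1/4}.$$
Outside $S_m$, the diagonal entries of $T_{\lambda'}|\mathsf D-\lambda'|$ are bounded below. Each of the $n_m\le C\sqrt N$ eigenvectors thus has squared mass $O_\prec(N^{-1/2})$ outside $S_m$. By (11), $\|E_m-P_{S_m}\|_F\prec1$.

To pass to $L$, take $z=m+\theta+\mathrm i$. The matrix $(L-z)^{-1}-(H-z)^{-1}$ has rank at most $K$ and norm at most $2$. Summing over orthonormal eigenpairs $(\lambda,e)$ of $L$ and $(\tilde\lambda,\tilde e)$ of $H$ gives
$$\sum\Big|\frac1{\lambda-z}-\frac1{\tilde\lambda-z}\Big|^2\langle e,\tilde e\rangle^2\le4K.$$
If $\lambda\in I_m$ and $\tilde\lambda\notin I_m$, then $|\tilde\lambda-m-\theta|\ge\frac12$, and the first factor is bounded below. Hence $\|(I-E_m)\hat E_m\|_F\le C$. By (1) and (11), $\|\hat E_m-E_m\|_F\le C$.

*Part 3.* Let $S=S_m$, so that $n_m\asymp\sqrt N$. For $|\lambda-m|\le\frac14$, the diagonal entries of $T_m(\mathsf D-\lambda)T_m$ outside $S$ exceed $\frac12$ in modulus, while $T_m=I$ on $S$. The Schur complement of $M-\lambda$ onto $S$ therefore exists and equals
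$$(m-\lambda)I+B_{SS}+O(\|B\|_{(1)}^2).$$
By the inertia argument in Step 3 above, Weyl's inequality and (6), the eigenvalues of $H$ in $I_m$ are
$$m+\theta+\lambda_j(B_{SS})+O_\prec(N^{-1/2}).$$
The error is negligible compared with $\sqrt{vn_m}\asymp N^{-1/4}$.

Given $\mathsf D$, the matrix $Z=B_{SS}/\sqrt{vn_m}$ has $\sigma_Z=1$ and $v_Z=O(N^{-1/4})$, and its summands have trace norm $O(N^{-1/4})$. The computation leading to (9) shows that its free model is standard semicircular. Theorem 4.5(b) gives convergence of the expectation of $n_m^{-1}\operatorname{Tr}(Z-z)^{-1}$. By the Efron–Stein inequality its variance is $O(N\cdot N^{-1/2}n_m^{-2})=o(1)$. This proves the claim for $H$, and (1) transfers it to $L$. ∎

The error in part 2 should be compared with $\|P_{S_m}\|_F\asymp N^{1/4}$ near the center of the band. It implies that the quantum walk generated by $L$ almost conserves the degree at all times, although every vertex has order $N$ random edges.

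**Corollary 5.2.** In the setting of Theorem 5.1,
$$\sup_{s\in\mathbb R}\ \frac1{|J|}\sum_{i\in J}\ \sum_{j\notin S_{D_i}}\big|(e^{\mathrm isL})_{ji}\big|^2\prec N^{-1/2}.$$

*Proof.* Since $\hat E_m$ commutes with $L$, we have $\|(I-P_{S_m})e^{\mathrm isL}P_{S_m}\|_F\le2\|\hat E_m-P_{S_m}\|_F$. Square this and sum over the $O(\sqrt N\log N)$ integers in $\mathcal B_\nu$. ∎

**Example 5.3.** Join two cliques by edges of probability $p$. Then $\theta=\mu_2p/(\mu_1-\mu_2)$ for the first clique. For sizes $2N/3$ and $N/3$ and $p=\frac12$, the two shifts are $\frac12$ and $-1$. Asymptotically, two thirds of the Laplacian eigenvalues lie at half-integers and one third at integers.

## 6 The melting threshold

We now let the graphon depend on $N$, subject to (3), so that $g$ may be of order one. We first compare $M$ with its free model.

**Proposition 6.1.** Fix $\alpha\in(0,1)$ and $\eta>0$.

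(a) W.o.p., every eigenvalue of $M$ is within $2\alpha$ of $\operatorname{spec}M_{\rm free}$.

(b) For deterministic $z=z(N)$ with $\operatorname{Im}z=\eta$,
$$N^{-1/2}\Big(\operatorname{Tr}(M-z)^{-1}-\sum_{i\in J}\frac1{D_i-\omega(z)}\Big)\to0\quad\text{in probability}.$$

*Proof.* Condition on a value of $\mathsf D$ for which Lemma 4.2 holds. Take $\ell=N^{1/100}$ and $T=T_E$. By (4) and (8), the matrix $Z=T(M-E)T$ has $\sigma_Z\le\frac14$ and $v_Z,R_Z\prec N^{-1/4}$. In particular $\|TB_{\rm free}T\|\le\frac12$.

(a) Suppose that $E$ has distance at least $\alpha$ from $\operatorname{spec}M_{\rm free}$. Lemma 4.1(c) gives $\|Z_{\rm free}^{-1}\|\le26\ell/\alpha$. With $y=\log^2N$, the error in Theorem 4.5(a) is $O_\prec(N^{-1/12})=o(1/\ell)$. Thus w.o.p. $\|Z^{-1}\|\le52\ell/\alpha$, and so $\|(M-E)^{-1}\|\le52/\alpha$. Take a union bound over a grid of mesh $\alpha/100$ in $[-N^2,N^2]$.

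(b) Let $E=\operatorname{Re}z$ and $\tilde T=(\eta+\ell^{-3}T^{-2})^{-1/2}$. With $\tilde Z=\tilde T(M-E)\tilde T$, consider
$$f(M)=\operatorname{Tr}(M-z-\mathrm i\ell^{-3}T^{-2})^{-1}=\operatorname{Tr}\big[\tilde T^2(\tilde Z-\mathrm i)^{-1}\big].$$
Define $f(M_{\rm free})$ in the same way, using $\operatorname{Tr}\otimes\operatorname{tr}$. We have $\|\tilde T\|\le\eta^{-1/2}$ and $\operatorname{Tr}\tilde T^2\prec\ell^3\sqrt N$. By (8),
$$\sigma_{\tilde Z}^2\prec\ell^3,\qquad v_{\tilde Z}\prec N^{-1/4},\qquad R_{\tilde Z}\prec\ell^3N^{-1/4}.$$
Theorem 4.5(b) gives $\mathbb Ef(M)-f(M_{\rm free})\prec\ell^9N^{1/4}=o(\sqrt N)$. Resampling one summand changes $f(M)$ by $O_\prec(\ell^3N^{-1/4})$, by the trace norm bound in (8). The Efron–Stein inequality then gives $\operatorname{Var}f(M)\prec\ell^6\sqrt N=o(N)$.

It remains to remove the regularization. By (5) and Lemma 4.1(c), w.o.p. the inverse of $T(M-z)T$ has norm $O(\ell)$. Subtracting $\mathrm i\ell^{-3}$ changes this inverse by $O(1/\ell)$. Hence
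$$f(M)-\operatorname{Tr}(M-z)^{-1}=O(\ell^{-1}\operatorname{Tr}T^2)=o(\sqrt N).$$
The same argument applies to $M_{\rm free}$, and (9) completes the proof. ∎

Let $\mathfrak b_t$ be the spectral law of free unitary Brownian motion at time $t\ge0$. It is a probability measure on the unit circle. By [12], its transform satisfies
$$\kappa_t(q):=\int\frac{u+q}{u-q}\,d\mathfrak b_t(u),\qquad \frac{\kappa_t(q)-1}{\kappa_t(q)+1}\,e^{t\kappa_t(q)/2}=q\qquad(|q|<1).\tag{12}$$
For $t\ge4$ its support is the whole circle. For $t<4$ the support is $\{e^{2\pi\mathrm iy}:|y|\le r(t)\}$, where
$$r(t)=\frac1\pi\arcsin\frac{\sqrt t}2+\frac{\sqrt{t(4-t)}}{4\pi}<\frac12.$$
Let $\tilde{\mathfrak b}_t$ be its periodic lift to $\mathbb R$ under $y\mapsto e^{2\pi\mathrm iy}$, with mass one per period. For integers $m\in\mathcal B_\nu$ put
$$t_m=4\pi^2g\,\varphi(x_m),\qquad c_m=m+\Theta(m)-g\,\mathcal H(x_m).$$

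**Theorem 6.2 (Melting of the lines).** Assume (3).

1. Fix $\alpha>0$. W.o.p., for every integer $m\in\mathcal B_\nu$ with $t_m<4$, at most $K$ eigenvalues $\lambda$ of $L$ satisfy
$$r(t_m)+\alpha\le\lambda-c_m\le1-r(t_m)-\alpha.$$
2. If $m=m(N)$ satisfies $x_m\to x\in\mathbb R$ and $t_m\to t$, then, counting multiplicities,
$$\frac{\sigma}{\mu\varphi(x)\sqrt N}\sum_{\lambda\in\operatorname{spec}L}\delta_{\lambda-c_m}\longrightarrow\tilde{\mathfrak b}_t\qquad\text{vaguely, in probability.}$$

*Proof.* Put $c_m'=m-g\mathcal H(x_m)$. Near $\mathcal B_\nu$ we have $\Theta=O(1/\delta)$ and $\Theta'=O(1/(N\delta^2))$, and the product of these bounds tends to zero. By (6),
$$\lambda_j-c_m=\lambda_j(M)-c_m'+o(1)$$
whenever either side is bounded. In view of (1), it suffices to study $M$ near $c_m'$.

Let $\phi_t(\xi)=\xi+\frac t{4\pi}\cot\pi\xi$. Since $v\mu\sqrt N/\sigma=g$, Lemma 3.1(c) gives
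$$\Phi(m+\xi)=c_m'+\phi_{t_m}(\xi)+O_\prec(N^{-1/4})\tag{13}$$
on compact subsets of $\mathbb C\setminus\mathbb Z$. By Cauchy's formula this estimate may be differentiated.

*Part 1.* For $t<4$ put $\xi_t=\pi^{-1}\arcsin(\sqrt t/2)$. On $(\xi_t,1-\xi_t)$ we have
$$0<\phi_t'(\xi)=1-\frac{t}{4\sin^2\pi\xi}\le1,$$
and $\phi_t$ maps this interval onto $(r(t),1-r(t))$. Remove a segment of length $\alpha/4$ from each end of $(\xi_t,1-\xi_t)$. On what remains, $\phi_t'$ is bounded below uniformly in $t$. By (10) and (13), the spectrum of $M_{\rm free}$ avoids
$$c_m'+\big[r(t_m)+\alpha/2,\ 1-r(t_m)-\alpha/2\big].$$
Apply Proposition 6.1(a) with $\alpha/8$ in place of $\alpha$.

*Part 2.* Fix $\zeta$ in the upper half-plane. Put $\kappa=\kappa_t(e^{2\pi\mathrm i\zeta})$ and $\xi=\zeta+\mathrm it\kappa/(4\pi)$. Since $\operatorname{Re}\kappa>0$, we have $\operatorname{Im}\xi>0$. Equation (12) gives $e^{2\pi\mathrm i\xi}=(\kappa-1)/(\kappa+1)$. Therefore $\cot\pi\xi=-\mathrm i\kappa$ and $\phi_t(\xi)=\zeta$.

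By (13), Hurwitz's theorem and the uniqueness of $\omega(z)$, it follows that $\omega(c_m'+\zeta)-m\to\xi$. Proposition 6.1(b) and Lemma 3.1(c) now give
$$\frac{\sigma}{\mu\varphi(x)\sqrt N}\operatorname{Tr}(M-c_m'-\zeta)^{-1}\longrightarrow\mathrm i\pi\kappa_t(e^{2\pi\mathrm i\zeta})+\frac{\mathcal H(x)}{\varphi(x)}$$
in probability. The first term equals $\int_{[0,1)}\pi\cot\pi(y-\zeta)\,d\tilde{\mathfrak b}_t(y)$, and the second is real. By the partial fraction expansion of the cotangent, the limit is a Herglotz function with representing measure $\tilde{\mathfrak b}_t$.

Pointwise convergence of Herglotz functions implies vague convergence of their measures. Apply this along subsequences on which the convergence is almost sure for a countable dense set of $\zeta$. ∎

Since $\max\varphi=(2\pi)^{-1/2}$, the theorem identifies the threshold
$$g_c=\sqrt{2/\pi^3}.$$
If $g$ has a limit below $g_c$, all consecutive lines are separated by intervals of length bounded below, each containing at most $K$ eigenvalues. If the limit exceeds $g_c$, these gaps close in the region $|x|<\sqrt{2\log(g/g_c)}$, where every interval of fixed length contains order $\sqrt N$ eigenvalues. They remain open for larger $|x|$.

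**Example 6.3.** Take two cliques whose sizes differ by $\beta N^{3/4}$, joined by edges of probability $p$. Then $g\to p^{3/2}\beta^{-2}(8(1-p))^{-1/2}$. The central lines are separated for $\beta>\beta_c$ and merged for $\beta<\beta_c$, where
$$\beta_c=\tfrac12(\pi p)^{3/4}(1-p)^{-1/4}.$$

## 7 Equidistribution and the dichotomy

We return to a fixed graphon and drop assumption (3). Fix a band $\mathcal B_\nu$ and let $\mathcal C=\{a:\nu_a=\nu\}$. Unless $\mathcal C$ consists of a single clique,
$$\text{every }a\in\mathcal C\text{ has some }b\in\mathcal C\text{ with }s_{ab}>0.\tag{14}$$
Write $G=(H-z)^{-1}$ and $f_a(z)=N^{-1/2}\sum_{j\in J_a}G_{jj}$.

**Proposition 7.1.** Assume (14) and fix $R>0$. Simultaneously for $|\operatorname{Re}z-N\nu|\le R\sqrt N$, $2\le\operatorname{Im}z\le3$ and $a\in\mathcal C$,
$$f_a(z)=F_a\Big(\frac{z-N\nu}{\sqrt N}+\sum_{b\in\mathcal C}s_{ab}f_b(z)\Big)+O_\prec(N^{-1/4}).$$

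*Proof.* Both sides are Lipschitz in $z$ with polynomially bounded constants, so it suffices to treat one $z$. We first allow $2\le\eta=\operatorname{Im}z\le N^{1/4}$. Put
$$\Sigma_a=\sum_ks_{a,a(k)}G_{kk},\qquad \omega_a=z+\Sigma_a.$$
By (2) and the block inversion formula, the block of $G$ on the communities outside $\mathcal C$ has norm $O(1/N)$. Thus
$$\Sigma_a=\sqrt N\sum_{b\in\mathcal C}s_{ab}f_b+O(1).$$

Fix $j\in J_a$. Let $x$ be row $j$ of $X$ without its diagonal entry, and put $\mathsf X=\operatorname{diag}(x)$ and $\mathsf S=\mathbb E\,xx^\top$. Deleting row and column $j$ from $H$ leaves $H_0+\mathsf X$, where $H_0$ is independent of $x$. Let $G_0$ and $G_1$ be the resolvents of $H_0$ and $H_0+\mathsf X$. Since $\eta\ge2$, the norms $\|G_0y\|$ and $\|G_1y\|$ agree within a factor $2$ for every $y$. The Schur complement formulas and the Ward identity $\|Ge_j\|^2=\operatorname{Im}G_{jj}/\eta$ give
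$$G_{jj}=\frac1{D_j-z-x^\top G_1x},\qquad |\operatorname{Tr}\mathsf SG_1-\Sigma_a|\le\sum_k\frac{|G_{jk}|^2}{|G_{jj}|}\le\frac1\eta.$$
If $|x^\top G_1x-\Sigma_a|\le\beta\operatorname{Im}\omega_a$ for all $j\in J_a$, with $\beta\le\frac12$, then Lemma 3.1(b) yields
$$f_a=F_a\Big(\frac{\omega_a-N\nu}{\sqrt N}\Big)+O_\prec\Big(\beta+N^{-1/4}+\frac1{\operatorname{Im}\omega_a}\Big).\tag{15}$$

*Step 1: a priori bounds.* Let $P$ project onto the coordinates where $\mathsf S$ is nonzero. By the Ward identity,
$$q:=\|G_1P\|_F^2\le C(1+\operatorname{Im}\Sigma_a)/\eta.$$
The resolvent identity and the Hanson–Wright inequality give
$$|x^\top(G_1-G_0)x|\le2\|G_0x\|^2\prec q,\qquad|\operatorname{Tr}\mathsf S(G_1-G_0)|\le2q,\qquad x^\top G_0x-\operatorname{Tr}\mathsf SG_0\prec\sqrt q.$$
Hence $x^\top G_1x-\Sigma_a\prec1+q\prec\operatorname{Im}\omega_a/\eta$.

Take $\eta=N^\varepsilon$. Then (15) holds with error $o(1)$. Since the $F_a$ are bounded, so are the $f_a$, and therefore so are the arguments of the $F_a$. It follows that $\operatorname{Im}f_a\ge c>0$. By (14), $\operatorname{Im}\Sigma_a\ge c'\sqrt N$, and so $|G_{jj}|\le CN^{-1/2}$.

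When $\eta$ is divided by a factor $\varrho\ge1$, the modulus of a Stieltjes transform grows by at most the factor $\varrho$, and its imaginary part shrinks by at most that factor. Since $\varepsilon$ is arbitrary, for $2\le\eta\le3$ we obtain
$$\max_k|G_{kk}|\prec N^{-1/2},\qquad 1/\operatorname{Im}\omega_a\prec N^{-1/2}.\tag{16}$$

This argument also applies to the graph with $j$ deleted, because sizes, expected degrees and variances change only by $O(1)$. The matrix $H$ of that graph differs from $H_0$ by a diagonal matrix of norm at most $1$. The Ward and resolvent identities therefore give
$$|(G_0)_{kk}|\prec N^{-1/2},\qquad\|G_0e_k\|\prec N^{-1/4}.$$
In particular,
$$\sum_k\|G_0e_k\|^4\prec1,\qquad \|G_0\|_F,\ \|G_1\|_F,\ \|G_0x\|\prec N^{1/4}.\tag{17}$$

*Step 2: cancellation.* Let $2\le\eta\le3$ and $y=\mathsf XG_0x$. Then
$$x^\top G_1x=x^\top G_0x-x^\top G_0\mathsf XG_0x+y^\top G_1y.$$
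The first term is $\operatorname{Tr}\mathsf SG_0+O_\prec(N^{1/4})$.

The second term is $\sum_{i,k,l}x_ix_kx_l(G_0)_{ik}(G_0)_{kl}$. By Cauchy–Schwarz, its part with $i=k$ or $l=k$ is $O_\prec(N^{1/4})$. In the remaining part, use the fact that $x_i^2$ is an affine function of $x_i$. We obtain a multilinear polynomial of degree at most three, with no constant term. Its squared coefficients sum to at most $C\sum_k\|G_0e_k\|^4$, so it is $O_\prec(1)$ by hypercontractivity [21].

For the third term, each coordinate of $G_0y$ is a quadratic form in $x$ whose matrix has Frobenius norm $O_\prec(N^{-1/2})$. The vector of conditional means is $G_0(\mathsf S_{kk}(G_0)_{kk})_k$, of norm $O_\prec(1)$. Thus $\|G_0y\|\prec1$, and
$$|y^\top G_1y|\le2\|y\|\,\|G_0y\|\prec N^{1/4}.$$

Finally,
$$\operatorname{Tr}\mathsf S(G_0-G_1)=\operatorname{Tr}(\mathsf SG_0\mathsf XG_0)-\operatorname{Tr}(\mathsf SG_0\mathsf XG_0\mathsf XG_1).$$
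By (17) and Hoeffding's inequality, the first trace is $O_\prec(1)$. The same inequality, applied entrywise, gives $\|G_0\mathsf XG_0\|_F\prec1$. The second trace is therefore $O_\prec(N^{1/4})$.

We have shown that $x^\top G_1x-\Sigma_a\prec N^{1/4}$. By (16), equation (15) holds with $\beta\prec N^{-1/4}$, which proves the proposition. ∎

We can now answer the question of the introduction.

**Theorem 7.2 (Laplacian eigenvalues modulo one).** Fix an ultrametric graphon as in Section 3, and let $\nu\in\{\nu_1,\dots,\nu_K\}$. The empirical distribution on $\mathbb R/\mathbb Z$ of the eigenvalues of $L$ in $\mathcal B_\nu$ converges weakly in probability.

1. If exactly one community $J_a$ has $\nu_a=\nu$, and it is a clique, the limit is the point mass at
$$\theta=\sum_{b\ne a}\frac{\mu_b\,p_{ab}(1-p_{ab})}{\nu_a-\nu_b}\pmod 1.$$
2. In every other case the limit is the uniform distribution.

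*Proof.* The band contains order $N$ eigenvalues. In the first case, Theorem 5.1 places all but $O(\sqrt N\log N)$ of them within $o(1)$ of $\mathbb Z+\theta$.

In the second case (14) holds. Fix $R$. Take any sequence of realizations for which Proposition 7.1 holds with $2R$ in place of $R$ and error at most $N^{-1/5}$. Take any integers $m$ with $|m-N\nu|\le R\sqrt N$.

The Herglotz functions $\zeta\mapsto f_a(m+\zeta)$ are bounded at $\zeta=2\mathrm i$, so they form a normal family. Along a subsequence they converge to functions $\psi_a$, and $(m-N\nu)/\sqrt N\to x$. In the strip $2<\operatorname{Im}\zeta<3$,
$$\psi_a=F_a(\xi_a),\qquad \xi_a=x+\sum_{b\in\mathcal C}s_{ab}\psi_b.$$
Here $\operatorname{Im}\psi_a>0$, and hence $\operatorname{Im}\xi_a>0$ by (14). The triangle inequality in the integral for $F_a'$ is strict, so
$$|F_a'(\xi_a)|<\operatorname{Im}\psi_a/\operatorname{Im}\xi_a.$$
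Suppose that $\varrho=\max_b|\psi_b'|/\operatorname{Im}\psi_b$ is positive at some point of the strip. Differentiating the equation gives
$$|\psi_a'|\le|F_a'(\xi_a)|\,\varrho\operatorname{Im}\xi_a<\varrho\operatorname{Im}\psi_a\qquad\text{for every }a\in\mathcal C,$$
which is a contradiction. All the $\psi_a$ are therefore constant.

The communities outside $\mathcal C$ contribute $O(1)$ to $\operatorname{Tr}G$. Thus every subsequential vague limit of $N^{-1/2}\sum_\lambda\delta_{\lambda-m}$ is a multiple of Lebesgue measure. This holds for $H$, and by (1) also for $L$.

Let $\mathcal N(I)$ count the eigenvalues of $L$ in $I$. Since the realizations and the integers $m$ were arbitrary, for every interval $I\subset[0,1)$ we have, w.o.p.,
$$\max_{|m-N\nu|\le R\sqrt N}\big|\mathcal N(m+I)-|I|\,\mathcal N([m,m+1))\big|=o(\sqrt N).$$
Summing over $m$ gives a total error $o(N)$.

It remains to control the tails of the band. We have $\mathbb E\|H-\operatorname{diag}(N\nu_{a(i)})\|_F^2\le CN^2$. By the Hoffman–Wielandt inequality and (1), the expected number of eigenvalues of $L$ in $\mathcal B_\nu$ with $|\lambda-N\nu|>R\sqrt N-1$ is at most $CN/R^2+2K$. Letting $R\to\infty$ completes the proof. ∎

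Under Hypothesis 1 of [1], the theorem separates heterogeneous from homogeneous hierarchies. If the deepest communities have distinct expected degrees, integrality survives the random edges, up to one explicit shift for each community. In a level-regular hierarchy all expected degrees coincide, and the eigenvalues are equidistributed modulo one.
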